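\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Lower Complexity Bounds for Inexact Successive Quadratic Approximation
Methods with Four Line Searches under Non-Lipschitz Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peng, Zhang and Zhang analyzed inexact successive quadratic approximation for
convex composite problems with four line searches. When the gradient of the
smooth part is Lipschitz near the solutions, their rates have the same order
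for every line search and every relative subproblem accuracy. We show that
this uniformity breaks down beyond the Lipschitz case. For every non-Lipschitz
modulus of continuity of the gradient and every nonzero subproblem tolerance,
three of the four line searches admit arbitrarily slow runs on one problem with
quadratic growth, whereas the fourth, the Armijo rule, has an explicit rate.
This problem is set in a Hilbert space, or in $\R^3$ if the first trial
stepsize is one. For $\nu$-H\"older gradients, $0<\nu<1$, and objectives that
are Lipschitz on the initial level set, we determine the worst-case iteration
complexity of all four rules up to constant factors. Under quadratic growth,
the exponent of the three rules is twice the Armijo exponent. If the level set
is only assumed to lie at bounded distance from the solutions, all four rules
need $\Theta(\eps^{-1/\nu})$ iterations with exact subproblem solutions. Any
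nonzero tolerance raises this to $\Theta(\eps^{-(2-\nu)/\nu})$ for the three
rules and leaves the order unchanged for the Armijo rule.
\end{abstract}

\section{Introduction}
Regularized estimation problems in statistics and imaging commonly take the
form
\begin{equation}\label{model}
\min_{x\in\cH}F(x):=f(x)+g(x),
\end{equation}
with a differentiable convex loss $f$ and a convex regularizer $g$ on a real
Hilbert space $\cH$. At an iterate $x_k$, a successive quadratic approximation
(SQA) method chooses a positive definite operator $H_k$ and forms the model
\begin{equation}\label{sub}
Q_k(d):=\langle\nabla f(x_k),d\rangle+g(x_k+d)-g(x_k)
+\tfrac12\langle d,H_kd\rangle .
\end{equation}
It minimizes $Q_k$ to obtain a direction $d_k$ and then backtracks along $d_k$.
Scalar operators give forward-backward splitting, and Hessians give the
proximal Newton method.

The model can rarely be minimized exactly. Byrd, Nocedal and Oztoprak
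\cite{BNO} control the error through an optimality residual, and Scheinberg and
Tang \cite{ST} through an absolute tolerance on the model value. Bonettini,
Loris, Porta and Prato \cite{BLPP} and Lee and Wright \cite{LW} use the
relative condition
\begin{equation}\label{inexact}
Q_k(d_k)\le\eta\min Q_k,\qquad \eta\in(0,1],
\end{equation}
which a linearly convergent solver meets after a fixed number of steps. For
Lipschitz gradients, the bounds in \cite{LW} depend on $\eta$ only through
constant factors.

A separate line of work uses line searches to dispense with the Lipschitz
assumption; see Tseng and Yun \cite{TY}, Bello Cruz and Nghia \cite{BN}, and
Salzo \cite{Salzo}. Peng, Zhang and Zhang \cite{PZZ} joined the two lines. They
combined \eqref{inexact} with four backtracking rules LS1--LS4, of which LS1 is
the Armijo rule. For stepsizes bounded away from zero, they proved linear
convergence under quadratic growth. They also proved an $O(1/k)$ rate when the
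initial level set lies at bounded distance from the solutions, and $o(1/k)$ if
in addition the iterates approach the solution set. The stepsize bound is
derived from Lipschitz continuity of $\nabla f$ near that set. These results
have the same form for all four rules and all $\eta$. This raises two
questions. Can the remaining Lipschitz condition be weakened? If it is
weakened, do the rule and the accuracy $\eta$ still affect only constants?

Some facts about exact methods are known. Bello Cruz and Nghia
\cite[Example~4.1]{BN} used a power of $|x|$ to show that stepsizes can tend to
zero. Salzo \cite{Salzo} noted that a test on gradient differences may give
shorter steps than tests on function values. For $\nu$-H\"older gradients, the
upper bound $O(k^{-\nu})$ for forward-backward splitting goes back to Bredies
\cite{Bredies}; see \cite{OLLTP} for an adaptive method. Methods tuned to a
target accuracy are analyzed in \cite{Nesterov,CKW}. We know of no earlier
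result that separates LS1--LS4, or the cases $\eta=1$ and $\eta<1$, by their
H\"older complexity exponents. We prove the following.

\begin{itemize}
\item[1.] For LS2--LS4 with $\eta<1$, no modulus of continuity weaker than the
Lipschitz one guarantees any rate, even under quadratic growth and with
$H_k=I$ (Theorem~\ref{thm:slow}). The example has a weighted $\ell_1$
regularizer on a Hilbert space. It has a version in $\R^3$ when backtracking
starts from one. In contrast, LS1 has a rate for every modulus
(Proposition~\ref{prop:armijo}).

\item[2.] For H\"older gradients and objectives that are Lipschitz on the
initial level set, we find the worst-case complexity of each rule up to
constant factors (Theorem~\ref{thm:main}). The result covers both settings of
\cite{PZZ}, the growth conditions between them, and all line search parameters.
Under quadratic growth, the exponent of LS2--LS4 is twice that of LS1, even for
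$\eta=1$.

\item[3.] In the same class, when the growth is weaker than quadratic, the
exponent of LS2--LS4 jumps as soon as $\eta<1$. The exponent of LS1 does not
depend on $\eta$.

\item[4.] The jump disappears if each direction is at least a fixed fraction as
long as the exact one. A proximal gradient inner solver has this property
(Corollary~\ref{cor:repair}).
\end{itemize}

Our lower bounds concern the worst run that the framework allows. They are not
bounds for all first-order methods. Two ingredients are classical: zigzagging
across a ravine, as in the nonsmooth examples of Asl and Overton \cite{AO}, and
a linear piece whose slope is tuned to the accuracy, as in Drori and Teboulle
\cite{DT}. The additional idea is to use the slack in \eqref{inexact} to move
part of the objective value into a steep coordinate of $g$. Very short
directions then become acceptable, and LS2--LS4 make little progress along
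them.

Section~2 fixes the notation and assumptions. Section~3 recalls the algorithm
and estimates its stepsizes. Section~4 states the complexity results, and
Section~5 lists open questions. The proofs are in the Appendix.

\section{Notations \& Assumptions}
Let $\cX$ be the solution set of \eqref{model} and $F^*$ the optimal value. Put
\[
\delta_k:=F(x_k)-F^*,\qquad C_0:=\{x:F(x)\le F(x_0)\},\qquad
\|d\|_k^2:=\langle d,H_kd\rangle .
\]
The minimizer of $Q_k$ is $d_k^*$, and $q_k:=-Q_k(d_k^*)\ge0$. A direction that
satisfies \eqref{inexact} is called \emph{admissible}. We write
$t_+:=\max\{t,0\}$ and set $\sgn0:=1$.

A \emph{modulus} is a concave increasing bijection $\omega$ of $[0,\infty)$. It
is subadditive, $\omega(t)/t$ is nonincreasing, and $\omega^{-1}(t)/t$ is
nondecreasing. We call $\omega$ \emph{non-Lipschitz} if
$\omega(t)/t\to\infty$ as $t\downarrow0$.

Assumptions A0--A3 below hold throughout. A4 and A5 are used only where stated.
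\begin{itemize}
\item[A0] $\cX\ne\emptyset$ and $x_0\in\dom g$.
\item[A1] $f:\cH\to\R$ is convex and Fr\'echet differentiable, and $g$ is
proper, convex and lower semicontinuous.
\item[A2] $\|\nabla f(x)-\nabla f(y)\|\le\omega(\|x-y\|)$ for all $x,y$, where
$\omega$ is a modulus.
\item[A3] Each $H_k$ is self-adjoint, with $I\preceq H_k\preceq MI$.
\item[A4] $\delta_0\le1$, and
$\dist(x,\cX)\le R\,(F(x)-F^*)^{1-\theta}$ for $x\in C_0\setminus\cX$, where
$R>0$ and $\theta\in[\frac12,1]$.
\item[A5] $F$ is $G$-Lipschitz on $C_0$, where $G\ge1$.
\end{itemize}
The bound $H_k\succeq mI$ of \cite{PZZ} reduces to A3 on multiplying the inner
product by $m$. This changes constants but not the iterates. In A4, the case
$\theta=\frac12$ is quadratic growth on $C_0$, and the case $\theta=1$ is the
condition $R_0<\infty$ of \cite[Theorem~2]{PZZ}.

The symbols $c$ and $C$ denote positive constants that may change from line to
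line. Unless stated otherwise, they and the constants in $O(\cdot)$ and
$\asymp$ depend only on $\omega,R,\theta,M,\eta$ and the line search. In
particular, they do not depend on $G$ or on the accuracy $\eps$.

\section{The algorithm}
\subsection{Line Search}
Given $x_k$ and $d_k$, define
\begin{align*}
\Delta_k&:=\langle\nabla f(x_k),d_k\rangle+g(x_k+d_k)-g(x_k),\\
D_k(\alpha)&:=f(x_k+\alpha d_k)-f(x_k)-\alpha\langle\nabla f(x_k),d_k\rangle .
\end{align*}
Fix $\bar\alpha\in(0,1]$ and $\beta,\gamma\in(0,1)$, with $\gamma<\frac12$ for
LS2. Each rule of \cite{PZZ} returns the largest
$\alpha\in\{\bar\alpha\beta^i:i\ge0\}$ that passes its test:
\begin{align*}
\text{LS1:}\quad&F(x_k+\alpha d_k)-F(x_k)\le\gamma\alpha\Delta_k,\\
\text{LS2:}\quad&\|\nabla f(x_k+\alpha d_k)-\nabla f(x_k)\|\le\gamma\|d_k\|,\\
\text{LS3:}\quad&F(x_k+\alpha d_k)-F(x_k)
\le\alpha\big(\Delta_k+\tfrac\gamma2\|d_k\|_k^2\big),\\
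\text{LS4:}\quad&D_k(\alpha)\le\tfrac\gamma2\alpha\|d_k\|_k^2 .
\end{align*}
By convexity of $g$,
\begin{equation}\label{split}
F(x_k+\alpha d_k)-F(x_k)\le\alpha\Delta_k+D_k(\alpha),\qquad0\le\alpha\le1,
\end{equation}
with equality if $g$ is affine on $[x_k,x_k+d_k]$. Hence the LS4 test implies
the LS3 test, and the two agree in the affine case.

\subsection{Algorithmic Framework}
\begin{center}
\fbox{\parbox{0.9\textwidth}{
\textbf{Algorithm 1} (inexact SQA \cite{PZZ}).
Fix $x_0$, $\eta\in(0,1]$ and one of LS1--LS4. For $k=0,1,\dots$:
\begin{enumerate}
\item select $H_k$ satisfying A3 and an admissible direction $d_k$;
\item compute $\alpha_k$ by the line search and set
$x_{k+1}:=x_k+\alpha_kd_k$.
\end{enumerate}}}
\end{center}
A \emph{run} is any sequence produced in this way. It is \emph{exact} if
$d_k=d_k^*$ for all $k$. Exact runs are allowed for every $\eta$. If
$x_k\in\cX$, then $d_k=0$ and the run stays at $x_k$. Otherwise $q_k>0$, and
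\eqref{inexact} gives
\begin{equation}\label{delta}
-\Delta_k\ge\eta q_k+\tfrac12\|d_k\|^2 .
\end{equation}

The first lemma restates estimates from \cite{LW,PZZ} in the form we need.

\begin{lemma}\label{lem:dec}
For each rule, $\delta_{k+1}\le\delta_k-\gamma\eta\alpha_kq_k$. Under A4,
$q_k\ge c\,\delta_k^{2\theta}$.
\end{lemma}

The second shows which quantity controls the stepsize of each rule.

\begin{lemma}\label{lem:step}
Let $x_k\notin\cX$ and $c_0:=\frac12\min\{\gamma,1-\gamma\}$. Put
$\tau_k:=\sqrt{2|\Delta_k|}$ for LS1 and $\tau_k:=\|d_k\|$ for LS2--LS4. Then
\[
\alpha_k\ge\min\big\{\bar\alpha,\ \beta\,\omega^{-1}(c_0\tau_k)/\tau_k\big\}.
\]
\end{lemma}

For linear $\omega$, the quantity $\tau_k$ cancels. For other moduli it
matters, and $\|d_k\|$ can be much smaller than $\sqrt{|\Delta_k|}$ where $g$
is steep. To exploit this, we build all our examples on the function
\begin{equation}\label{phi}
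\phi(v):=\frac14\int_0^{|v|}\omega(t)\,dt,\qquad v\in\R .
\end{equation}
It is convex, and $|\phi'(v)-\phi'(v')|\le\frac12\omega(|v-v'|)$ because
$\omega$ is increasing and subadditive.

\begin{lemma}\label{lem:stall}
Let $\cH=\R\times\cH'$, $f(v,z)=\phi(v)$ and $H_k=I$, and use one of LS2--LS4.
Write $v_k$ for the first coordinate of $x_k$.
\begin{itemize}
\item[(i)] If the first coordinate of $d_k$ is zero, then
$\alpha_k=\bar\alpha$.
\item[(ii)] Let $U>0$ and $B:=\omega^{-1}(16U)$. Suppose that $|v_k|\le B$, that
$d_k=(-\tau\sgn v_k,\,d')$ with $0<\|d'\|=\tau\le U$, and that $g$ is affine on
$[x_k,x_k+d_k]$. Then $\alpha_k\tau\le2B$ and $|v_{k+1}|\le B$.
\end{itemize}
\end{lemma}

\section{Complexity Analysis}
\subsection{Arbitrarily Slow Convergence Results}
We begin with general moduli. As a benchmark, the Armijo rule has a rate that
does not involve the steepness of $g$.

\begin{proposition}\label{prop:armijo}
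Under A4, every run with LS1 satisfies
$\delta_{k+1}\le\delta_k-c\,\delta_k^\theta\,\omega^{-1}(c\,\delta_k^\theta)$.
\end{proposition}

For example, suppose that $\theta=\frac12$ and $\omega(t)=t\log(1/t)$ near zero.
Then $\log^2(e/\delta_k)$ grows by at least a constant at each step, so
$\delta_k\le e^{1-c\sqrt k}$. The other three rules have no guaranteed rate
even for this nearly Lipschitz modulus.

\begin{theorem}\label{thm:slow}
Let $\omega$ be a non-Lipschitz modulus and let $\eta<1$. Use one of LS2--LS4,
with any parameters. On $\R\times\ell^2$ define
\[
f(v,u)=\phi(v),\qquad
g(v,u)=\begin{cases}P(u),&|v|\le1,\ \|u\|\le1,\\+\infty,&\text{otherwise},
\end{cases}
\qquad P(u)=\sum_{j\ge1}j|u_j| .
\]
Then $\cX=\{0\}$ and $F(x)\ge c\|x\|^2$ for all $x$. For every sequence
$\eps_k\to0$, there is a run with $H_k=I$ and $x_0=(0,\frac{1-\eta}4e_1)$ such
that $\|x_k\|\to0$, $\delta_k\to0$, and
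\[
\delta_k\ge\eps_k\qquad\text{for all sufficiently large }k .
\]
If $\bar\alpha=1$, the same holds on $\R\times\R^2$ with
$P(u)=\|u\|^2/u_1$ for $u_1>0$, $P(0)=0$, and $P=+\infty$ elsewhere.
\end{theorem}

These runs satisfy every hypothesis of the stepsize bound
\cite[Theorem~3]{PZZ} except local Lipschitz continuity of $\nabla f$. Thus, for
LS2--LS4 with $\eta<1$, replacing that hypothesis by any weaker modulus turns
the linear rate of \cite[Theorem~1]{PZZ} into arbitrarily slow convergence.

\subsection{Sublinear Convergence Results}
The regularizers in Theorem~\ref{thm:slow} have unbounded slope. We now exclude
this by A5, and from here on we take
\[
\omega(t)=Lt^\nu,\qquad L>0,\quad0<\nu<1,\qquad\rho:=\frac{1-\nu}\nu .
\]
Fix $L,\nu,R,\theta,M,\eta$ and a line search with its parameters. Let
$N(\eps,G)$ be the supremum of $\min\{k:\delta_k\le\eps\}$ over all problems and
runs satisfying A0--A5.

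\begin{theorem}\label{thm:main}
There is $\eps_0>0$ such that the following hold for all $0<\eps\le\eps_0$ and
$G\ge1$.
\begin{itemize}
\item[(i)] For LS1 and any $\eta\in(0,1]$,
\quad$N(\eps,G)\asymp\eps^{1-\theta(2+\rho)}$.
\item[(ii)] For LS2--LS4 and $\eta=1$,
\quad$N(\eps,G)\asymp\eps^{1-\theta(2+\rho)}+(G/\eps)^\rho$.
\item[(iii)] For LS2--LS4 and any $\eta<1$,
\quad$N(\eps,G)\asymp G^\rho\,\eps^{1-2\theta(1+\rho)}$.
\end{itemize}
The lower bounds hold with $H_k=I$, separable $f$ and separable polyhedral $g$.
The problem and the starting point may depend on $\eps$ and $G$. The dimension
is two in (i) and (ii), and is bounded in terms of $\eta$ and $\bar\alpha$ in
(iii).
\end{theorem}

For fixed $G$, the orders in the two settings of \cite{PZZ} are as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
&Quadratic growth ($\theta=\frac12$)&$R_0<\infty$ ($\theta=1$)\\
\midrule
LS1, any $\eta$&$\eps^{-(1-\nu)/(2\nu)}$&$\eps^{-1/\nu}$\\
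LS2--LS4, $\eta=1$&$\eps^{-(1-\nu)/\nu}$&$\eps^{-1/\nu}$\\
LS2--LS4, $\eta<1$&$\eps^{-(1-\nu)/\nu}$&$\eps^{-(2-\nu)/\nu}$\\
\bottomrule
\end{tabular}
\end{center}
For every $\theta>\frac12$, the power of $1/\eps$ in (iii) is strictly larger
than that in (ii).

The main difficulty is the lower bound in (iii) for $\eta$ near one. A short
direction along a steep coordinate is admissible only if that coordinate
accounts for most of $q_k$. However, one step can place only a fraction
$1-\eta$ of $q_k$ there. We therefore raise many auxiliary coordinates, one at a
time, on a schedule that makes them return to zero together. In the last step
their combined slack is enough to load the steep coordinate. The constant
obtained in this way is very small, and we have not tried to optimize it.

When the metric may vary, the factor of two under quadratic growth also appears
along infinite exact runs on one fixed problem.

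\begin{proposition}\label{prop:single}
Let $M>1$, and on $\R^2$ let $f(v,u)=\frac{L}{4(1+\nu)}|v|^{1+\nu}$ and
$g(v,u)=|u|$. For each rule there is an exact run, with every $H_k$ a multiple
of $I$, such that for $k\ge1$
\[
\delta_k\asymp k^{-2\nu/(1-\nu)}\quad\text{for LS1},\qquad
\delta_k\asymp k^{-\nu/(1-\nu)}\quad\text{for LS2--LS4}.
\]
\end{proposition}

\subsection{Lower Bound for Direction Lengths}
In \cite{PZZ}, the inner solver is assumed to converge linearly in the value of
$Q_k$. This does not rule out our inexact runs, because any admissible
direction can be the first iterate of such a solver. A condition on lengths
does remove the loss in Theorem~\ref{thm:main}(iii).

\begin{corollary}\label{cor:repair}
Assume $\omega(t)=Lt^\nu$, A4 and A5. Suppose that a run with one of LS2--LS4
satisfies $\|d_k\|\ge\kappa\|d_k^*\|$ for all $k$, where $\kappa>0$. Then it
obeys the upper bound in Theorem~\ref{thm:main}(ii), for any $\eta$, with a
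constant that also depends on $\kappa$. The directions given by one or more
proximal gradient steps on $Q_k$, started at $0$ with stepsize $1/M$, satisfy
this condition and \eqref{inexact} with $\kappa=\eta=1/M$.
\end{corollary}

\section{Conclusion \& Future Work}
The four line searches of \cite{PZZ} have different worst-case behavior once the
gradient is not Lipschitz. The Armijo rule measures the linearization error
against the predicted decrease, and its H\"older complexity has the same order
for every $\eta$ and $G$. The other rules measure it against the length of the
direction. They lose a power of $\eps$ under quadratic growth, and also under
weaker growth if $\eta<1$. With $\eta<1$ and no bound on the slope of $g$, they
can be arbitrarily slow.

Three questions remain open. We do not know whether exact runs can be
arbitrarily slow on a fixed problem satisfying A0--A4, whether
Theorem~\ref{thm:main}(iii) holds for $\theta>\frac12$ in a dimension
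independent of $\eta$, or whether Proposition~\ref{prop:single} holds for $M=1$.

\section*{Appendix}
\subsection*{A. Proof of Lemma \ref{lem:dec}}
For LS1, the first claim follows from the test and \eqref{delta}. Convexity of
$f$ gives
\begin{equation}\label{Dbound}
D_k(\alpha)\le\alpha\|d_k\|\,\|\nabla f(x_k+\alpha d_k)-\nabla f(x_k)\| .
\end{equation}
So both LS2 and LS4 imply $D_k(\alpha_k)\le\frac12\alpha_k\|d_k\|_k^2$. By
\eqref{split}, or directly for LS3, we obtain
$\delta_{k+1}-\delta_k\le\alpha_kQ_k(d_k)\le-\eta\alpha_kq_k$.

For the second claim, let $\delta_k>0$ and let $x^*$ be the projection of $x_k$
onto $\cX$. Convexity, A3 and A4 give
\[
-q_k\le Q_k\big(t(x^*-x_k)\big)
\le-t\delta_k+\tfrac12t^2MR^2\delta_k^{2-2\theta},\qquad0\le t\le1 .
\]
The choice $t=\delta_k^{2\theta-1}/\max\{1,MR^2\}$ yields
$q_k\ge t\delta_k/2$. \qed

\subsection*{B. Proof of Lemma \ref{lem:step}}
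By \eqref{delta}, $\|d_k\|\le\tau_k$ for every rule. Let
$\alpha\le\min\{1,\omega^{-1}(c_0\tau_k)/\tau_k\}$. By A2, the gradient changes
by at most $c_0\tau_k$ between $x_k$ and $x_k+\alpha d_k$. By \eqref{Dbound},
$D_k(\alpha)\le c_0\alpha\tau_k^2$. Since $c_0\le\gamma/2$, the tests LS2--LS4
accept $\alpha$. For LS1 we have $c_0\tau_k^2\le(1-\gamma)|\Delta_k|$, so
\eqref{split} shows that $\alpha$ is accepted. Backtracking loses at most a
factor $\beta$. \qed

\subsection*{C. Proof of Lemma \ref{lem:stall}}
In (i), both $f$ and $\nabla f$ are constant along $d_k$, so $\bar\alpha$
passes the three tests.

In (ii), by symmetry let $v:=v_k\ge0$. Put $t:=\alpha_k\tau$, so that
$v_{k+1}=v-t$. If $t\le2v$, both claims are immediate. Let $t>2v$. For
$r\in[t/2,t]$,
\[
\phi'(v)-\phi'(v-r)=\tfrac14\big(\omega(v)+\omega(r-v)\big)
\ge\tfrac14\omega(r)\ge\tfrac18\omega(t).
\]
The LS2 test therefore gives $\omega(t)/4\le\sqrt2\gamma\tau\le\tau$. The tests
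LS3 and LS4 agree here, and they give
\[
\frac{t\,\omega(t)}{16}\le\int_0^t\big(\phi'(v)-\phi'(v-r)\big)\,dr
=D_k(\alpha_k)\le\gamma\alpha_k\tau^2\le t\tau .
\]
In all cases $\omega(t)\le16U$. Hence $t\le B$ and $|v_{k+1}|=t-v\le B$. \qed

\subsection*{D. Proof of Proposition \ref{prop:armijo}}
Let $\delta_k>0$. By \eqref{delta} and Lemma~\ref{lem:dec},
$\tau_k\ge c_1\delta_k^\theta$ for a constant $c_1>0$. Since
$\omega^{-1}(t)/t$ is nondecreasing, Lemma~\ref{lem:step} gives
\[
\alpha_k\ge\min\Big\{\bar\alpha,\
\frac{\beta\,\omega^{-1}(c_0c_1\delta_k^\theta)}{c_1\delta_k^\theta}\Big\}.
\]
The second entry is bounded above because $\delta_k\le1$. Hence
$\alpha_k\ge c\,\omega^{-1}(c\,\delta_k^\theta)/\delta_k^\theta$, and
Lemma~\ref{lem:dec} completes the proof. \qed

\subsection*{E. Proof of Theorem \ref{thm:slow}}
The function $P$ is convex and lower semicontinuous, and $P(u)\ge\|u\|$. On
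$\dom F$ we therefore have $F(v,u)\ge\frac18\omega(1)v^2+\|u\|^2$. This proves
the first assertion. Put $\lambda:=(1-\eta)/4$.

\medskip\noindent\textbf{A test for admissibility.}
At $x_k=(v,u)$, we claim that $d=(d_v,\bar u-u)$ is admissible if
\begin{equation}\label{adm}
|v|\le\tfrac12,\qquad P(u)\le\lambda,\qquad P(\bar u)\le2\lambda P(u),\qquad
|d_v|+|\phi'(v)|\le P(u).
\end{equation}
Indeed, $x_k+d\in\dom g$ and $\|\bar u-u\|\le\frac32P(u)$. Therefore
\begin{align*}
Q_k(d)&=-\tfrac12\phi'(v)^2+\tfrac12\big(d_v+\phi'(v)\big)^2
+P(\bar u)-P(u)+\tfrac12\|\bar u-u\|^2\\
&\le-\tfrac12\phi'(v)^2-(1-2\lambda)P(u)+2P(u)^2
\le-\eta\big(\tfrac12\phi'(v)^2+P(u)\big).
\end{align*}
The first line, applied to $d_k^*$, shows that
$q_k\le\frac12\phi'(v)^2+P(u)$. This proves the claim.

\medskip\noindent\textbf{One stage.}
Put $a:=1-\bar\alpha+\bar\alpha\lambda<1$, and fix $K\ge1$ with
$(1-\bar\alpha)^K\le\lambda a^K/4$. A stage starts at a point $(0,u)$, where
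$u\ge0$ has finite support and $P_0:=P(u)\in(0,\lambda]$. Choose a large index
$j\ge2$ outside the support. The stage has three parts. In all of them $u$
stays nonnegative, and $P$ is linear on nonnegative vectors.

\emph{Transfer.} Take $K$ steps with $d_v=0$ and $\bar u=\lambda P(u)e_j/j$.
They satisfy \eqref{adm} and have stepsize $\bar\alpha$ by
Lemma~\ref{lem:stall}(i). Each multiplies $P(u)$ by $a$. Afterwards
\[
P(u)=P_1:=a^KP_0,\qquad
S:=\sum_{i\ne j}iu_i=(1-\bar\alpha)^KP_0\le\frac{\lambda P_1}4,\qquad
U:=u_j=\frac{P_1-S}j .
\]
Let $B:=\omega^{-1}(16U)$. The numbers $P_1$ and $S$ do not depend on $j$. As
$j\to\infty$ we have $U\to0$, and $B/U\to0$ because $\omega$ is non-Lipschitz.

\emph{Stall.} While $u_j\ge U/2$, take $d=-u_j(\sgn v,\,e_j)$. Here
$P(u)\ge P_1/2$ and $P(\bar u)=S$. If $|v|\le B$, then $|\phi'(v)|\le4U$, so
\eqref{adm} holds for large $j$. Moreover, $g$ is affine on $[x_k,x_k+d]$. By
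Lemma~\ref{lem:stall}(ii), the bound $|v|\le B$ persists and $u_j$ falls by at
most $2B$ per step. So this part lasts at least $U/(4B)$ steps. It is finite,
because $\|d\|\ge U/2$ and Lemma~\ref{lem:step} bounds the stepsizes from
below. For large $j$ we have $8B\le U$, and the part ends with $u_j\ge U/4$. At
that point $P(u)\ge P_1/4$, and hence $S\le\lambda P(u)$.

\emph{Reset.} Take $d_v=-v/\bar\alpha$ and $\bar u=(u_1+\lambda P(u))e_1$. Since
$u_1\le S$ and $|d_v|+|\phi'(v)|\le B/\bar\alpha+4U$, condition \eqref{adm}
holds for large $j$. We have $\|d\|\ge\lambda P_1/4$, independently of $j$. At
the trial stepsize $\bar\alpha$, the gradient changes by at most $4U$, and
$D_k(\bar\alpha)\le v\phi'(v)\le4UB$. Thus $\bar\alpha$ is accepted for large
$j$. The new point has $v=0$ and $\lambda P_1/4\le P(u)\le P_1$, so it can start
another stage.

\medskip\noindent\textbf{The run.}
Put $c_2:=\lambda a^K/4$. All iterates of a stage satisfy $F\ge c_2P_0$, and
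increasing $j$ makes the stage as long as we wish. Concatenate stages
$i=0,1,\dots$, starting from $x_0$. In stage $i$ we have
$\delta_k\ge\lambda c_2^{i+1}$. Make this stage so long that
$\eps_k\le\lambda c_2^{i+2}$ from its last index onward. Then
$\delta_k\ge\eps_k$ from stage $1$ on. At the start of stage $i$ we have
$\delta_k\le\lambda a^{Ki}$. Since $\delta_k$ is nonincreasing, it tends to
zero, and quadratic growth gives $\|x_k\|\to0$.

\medskip\noindent\textbf{The case of $\R^3$.}
Now $P$ is the gauge of the closed disc with diameter $[0,e_1]$. It is convex,
lower semicontinuous and positively homogeneous, and $P(u)\ge\|u\|$. So the
growth bound and the test \eqref{adm} remain valid. Choose nonzero points
$z_j\to0$ on the boundary circle. Then $P(z_j)=P(e_1)=1$. Since
$\bar\alpha=1$, we have $a=\lambda$ and may take $K=1$.

The transfer step uses $\bar u=\lambda P(u)z_j$ and arrives at $u=P_1z_j$. Put
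$U:=P_1\|z_j\|$. The stall uses $d=(-\|u\|\sgn v,\,-u)$ while $\|u\|\ge U/2$.
The reset uses $d_v=-v$ and $\bar u=\lambda P(u)e_1$, so that
$\|d\|\ge\lambda P_1/4-U$. The remaining estimates are those above with $S=0$
and with $\|u\|$ in place of $u_j$. \qed

\subsection*{F. Proof of Theorem \ref{thm:main}: Upper Bounds}
Let $\delta_k>0$. For small $\alpha>0$, \eqref{split} gives
$F(x_k+\alpha d_k)-F(x_k)\le\alpha\Delta_k+o(\alpha)<0$. So
$x_k+\alpha d_k\in C_0$, and A5 yields $|\Delta_k|\le G\|d_k\|$. With
\eqref{delta} and Lemma~\ref{lem:step}, this gives
\begin{equation}\label{len}
\|d_k\|\ge\eta q_k/G,\qquad
\alpha_k\ge c\min\{1,\|d_k\|^\rho\}\quad\text{for LS2--LS4}.
\end{equation}
In each case we find an increasing function $\psi$ with
$\delta_k-\delta_{k+1}\ge c\,\psi(\delta_k)$.

In case (i), Proposition~\ref{prop:armijo} gives
$\psi(t)=t^{\theta(2+\rho)}$.

In case (iii), \eqref{len} and Lemma~\ref{lem:dec} give
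$\psi(t)=G^{-\rho}t^{2\theta(1+\rho)}$.

In case (ii), we use
$-\nabla f(x_k)-H_kd_k^*\in\partial g(x_k+d_k^*)$. Adding the subgradient
inequalities of $f$ and $g$, we get for all $y$
\[
F(y)\ge F(x_k)-q_k+\tfrac12\|d_k^*\|_k^2-\langle H_kd_k^*,y-x_k\rangle .
\]
Let $y$ be the projection of $x_k$ onto $\cX$. Then
$\delta_k\le q_k+MR\,\delta_k^{1-\theta}\|d_k^*\|$, so
\begin{equation}\label{alt}
q_k\ge\delta_k/2\qquad\text{or}\qquad\|d_k^*\|\ge\delta_k^\theta/(2MR).
\end{equation}
In the first event, \eqref{len} gives $\alpha_k\ge c(\delta_k/G)^\rho$. In the
second, $d_k=d_k^*$ gives $\alpha_k\ge c\,\delta_k^{\theta\rho}$. By
Lemma~\ref{lem:dec} we may take
$\psi(t)=\min\{G^{-\rho}t^{1+\rho},\,t^{\theta(2+\rho)}\}$.

At most $1+Ct/\psi(t)$ iterates satisfy $t<\delta_k\le2t$. Sum this bound over
$t=2^i\eps<1$, $i\ge0$. In each case $t/\psi(t)$ is at least one, and it is a
constant times a negative power of $t$, or the maximum of two such terms. The
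sums are geometric, and the three upper bounds follow. \qed

\subsection*{G. Proof of Theorem \ref{thm:main}: Lower Bounds with Exact Steps}
Put $p:=1+\nu$, so that $\phi(v)=\frac L{4p}|v|^p$. In Appendices G and H, $\eps$
is small, and all $o(\cdot)$ terms are uniform in $G\ge1$. Since
$1/p>\frac12\ge1-\theta$, we have, for any constant $C$ and small $\eps$,
\begin{equation}\label{small}
C\delta^{1/p}\le\tfrac R2\,\delta^{1-\theta}\qquad\text{for }0<\delta\le C\eps .
\end{equation}

\medskip\noindent\textbf{The tests in the plane.}
Let $f(v,u)=\phi(v)$, $g(v,u)=s|u|$ and $H_k=hI$, with $s>0$ and $h\in[1,M]$.
At a point with $v\ne0$ and $u>0$, the exact direction is
$(-\phi'(v)/h,\,-\tau)$, where $\tau=\min\{u,s\}$. The function $g$ is affine
along it. Put $a:=|\phi'(v)|$. A trial stepsize $\alpha$ sends $v$ to $(1-t)v$,
where
\begin{equation}\label{tdef}
\alpha=th\,|v|/a=th\,(4/L)^{1/\nu}a^\rho .
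\end{equation}
Define
\[
\Psi(t):=1-\sgn(1-t)\,|1-t|^\nu,\qquad
\bar\Psi(t):=\frac1t\int_0^t\Psi(r)\,dr .
\]
Both functions increase continuously and strictly from $0$ to $\infty$, and
$\Psi(1)=\bar\Psi(2)=1$. The gradient changes by $a\Psi(t)$. Also
$D_k(\alpha)=\alpha a^2\bar\Psi(t)/h$ and $|\Delta_k|=a^2/h+s\tau$. Put
$z:=\sqrt{s\tau}/a$ for LS1 and $z:=\tau/a$ for LS2--LS4. The tests become
\begin{align*}
\text{LS1:}\quad&\bar\Psi(t)\le(1-\gamma)(1+hz^2),\\
\text{LS2:}\quad&\Psi(t)\le\gamma\sqrt{h^{-2}+z^2},\\
\text{LS3, LS4:}\quad&\bar\Psi(t)\le\tfrac\gamma2(1+h^2z^2).
\end{align*}
Each has the form
\begin{equation}\label{T}
t\le T(z,h),
\end{equation}
where $T$ is continuous on $[0,\infty)\times[1,M]$ and strictly increasing in
$z$. Moreover, $0<T(0,h)<2$, and $T(z,h)\to\infty$ uniformly in $h$ as
$z\to\infty$.

Now let $h=1$, and define $0<z_-<z_+$ by $T(z_-,1)=2$ and $T(z_+,1)=2/\beta$.
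For $\alpha=\bar\alpha\beta^i$, let $b>0$ solve $\alpha\phi'(b)=2b$, and put
$a:=\phi'(b)$. If $|v|=b$, the trial $\alpha$ has $t=2$ and all earlier trials
have $t\ge2/\beta$. Thus
\begin{equation}\label{cycle}
|v|=b,\quad z_-\le z<z_+\qquad\Longrightarrow\qquad
\alpha_k=\alpha\ \text{ and $v$ is sent to $-v$}.
\end{equation}
By \eqref{tdef}, $\alpha\asymp a^\rho$, and the values of $a$ for
$i=0,1,\dots$ form a geometric sequence. We can therefore choose $a$ above any
given small number and within a constant factor of it.

\medskip\noindent\textbf{The bound $\eps^{1-\theta(2+\rho)}$ for all four rules.}
Choose $a$ so that $s:=z_-a$ satisfies $s\ge4(5\eps)^\theta/R$ and
$s\asymp\eps^\theta$. Let
\[
f(v,u)=\phi(v)+\chi(u),\qquad
\chi(u)=\int_0^{|u|}\min\{s,\phi'(r)\}\,dr,\qquad g=0,\qquad
x_0=(b,4\eps/s).
\]
Both $\phi'$ and $\chi'$ have modulus $\omega/2$, so A2 holds. Since
$s^{2+\rho}=o(\eps)$, we have $\alpha s^2=o(\eps)$ and $\phi(b)=o(\eps)$, and
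$\chi'=s$ on $[2\eps/s,\infty)$. In particular $\delta_0\le5\eps$.

Concavity of $\chi'$ on $[0,\infty)$ gives $\chi(u)\ge\frac12u\chi'(u)$. A point
of $C_0$ with value $\delta$ therefore satisfies
$|v|+|u|\le C\delta^{1/p}+2\delta/s$. By \eqref{small} and the choice of $s$,
A4 holds. Also $\|\nabla f\|=o(1)$ on $C_0$, so A5 holds.

Suppose that $|v|=b$ and $u\ge3\eps/s$. The exact direction is
$(-\phi'(v),-s)$, and $\chi$ is affine on $[u-\alpha s,u]$. So the test of
$\alpha$ is the one computed above, with $\tau=s$ and $z=z_-$, and it succeeds.
For larger trials, $\chi$ can only increase $D_k$ and the change of the
gradient, so these trials still fail. Hence $v$ changes sign and $u$ falls by
$\alpha s$. For $k\le\eps/(\alpha s^2)$ we thus have $u_k\ge3\eps/s$ and
$\delta_k\ge\frac32\eps$. Consequently
\[
N(\eps,G)\ge\frac{\eps}{\alpha s^2}\ge c\,\eps^{1-\theta(2+\rho)} .
\]

\medskip\noindent\textbf{The bound $(G/\eps)^\rho$ for LS2--LS4.}
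Let $\Gamma:=G/2$, $f(v,u)=\phi(v)$ and $g(v,u)=\Gamma|u|$. Choose $a$ with
$\Gamma z_-a>\eps$ and $\Gamma a\asymp\eps$. Put $z_0:=(z_-+z_+)/2$ and
$x_0:=(b,z_0a)$. Then $\delta_0=O(\eps)$. A point of $C_0$ with value $\delta$
has $|v|+|u|\le C\delta^{1/p}$, so \eqref{small} gives A4. The Lipschitz
constant of $F$ on $C_0$ is at most $\Gamma+o(1)\le G$, so A5 holds.

Since $u_0\le\Gamma$, we have $\tau=u$ and $z=u/a$. By \eqref{cycle}, each step
multiplies $u$ by $1-\alpha$ as long as $u\ge z_-a$. For
$k\le(1-z_-/z_0)/\alpha$ we get $u_k\ge(1-k\alpha)z_0a\ge z_-a$, and hence
$\delta_k>\eps$. Therefore $N(\eps,G)\ge c/\alpha\ge c\,(G/\eps)^\rho$.

This proves the lower bounds in (i) and (ii). It also proves the one in (iii)
for $\theta=\frac12$. \qed

\subsection*{H. Proof of Theorem \ref{thm:main}: Lower Bound with Inexact Steps}
Let $\theta>\frac12$ and $\xi:=1-\eta>0$. Set
\[
n:=\Big\lceil\frac{384}{\xi^4\bar\alpha^3}\Big\rceil,\quad
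\sigma:=\frac{2(3\eps)^\theta}R,\quad
s:=\sigma\sqrt{\frac8\xi},\quad
\Gamma:=\frac G2,\quad
U:=\frac{4s^2}{\xi\Gamma},\quad
B:=\omega^{-1}(16U).
\]
Then $s^2=o(\eps)$ and $U=O(s^2)$. On $\R^{n+3}$, with coordinates
$(v,u,w,y_1,\dots,y_n)$, let
\[
f=\phi(v),\qquad g=\Gamma u_++s\,w_++\sigma\sum_{j=1}^n(y_j)_+,\qquad H_k=I .
\]
Start with $w=3\eps/s$ and all other coordinates zero, so that
$\delta_0=3\eps$. For small $\eps$ we have $\sigma\le s\le\Gamma$. A point of
$C_0$ with value $\delta$ then has
$\dist(x,\cX)\le C\delta^{1/p}+\delta/\sigma$. By \eqref{small} and the choice
of $\sigma$, A4 holds. The Lipschitz constant of $F$ on $C_0$ is at most
$\Gamma+s+n\sigma+o(1)\le G$, so A5 holds.

\medskip\noindent\textbf{Gains and excesses.}
The model $Q_k$ is a sum of functions of one coordinate each. The \emph{gain}
of a coordinate is minus the minimum of its function. The \emph{excess} of a
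move is the amount by which its value exceeds that minimum. The gains sum to
$q_k$, and a direction is admissible if and only if its excesses sum to at most
$\xi q_k$.

A term $\mu z_+$ of $g$, at $z\ge0$, contributes the function
$d\mapsto\mu((z+d)_+-z)+d^2/2$. Direct calculation gives three facts.
\begin{itemize}
\item[(a)] The exact move is $-\min\{z,\mu\}$. The gain is at most $\mu^2/2$,
with equality if $z\ge\mu$. It is at least $\mu z/2$ if $z\le\mu$.
\item[(b)] A move $d\in[0,\mu]$ has excess at most $2\mu^2$. If $z=0$, its
excess is at most $3\mu d/2$.
\item[(c)] If $z\le\mu$, a move $d\le-z$ has excess at most $d^2/2$.
\end{itemize}
The excess of the coordinate $v$ is $\frac12(d_v+\phi'(v))^2$. We will keep
$|v|\le B$ and $w\ge s$. Then $|\phi'(v)|\le4U$, and $w$ has gain $s^2/2$. In
particular, the move $d_v=0$ has excess at most $8U^2\le\xi s^2/4$.

\medskip\noindent\textbf{One cycle.}
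A cycle starts and ends with $u=0$ and $y=0$. It has four parts. Every step
outside the stall uses $d_v=0$ and the exact move $d_w=-s$. By
Lemma~\ref{lem:stall}(i), such a step has stepsize $\bar\alpha$. Moves that are
not specified are zero.

Put $b_0:=0$ and $b_1:=\xi\bar\alpha^2\sigma/2$. For $i\ge1$, choose
$b_{i+1}>0$ with
\[
b_{i+1}-\bar\alpha\min\{b_{i+1},\sigma\}=b_i ,
\]
which is possible by continuity. For $i\ge1$, an exact move with stepsize
$\bar\alpha$ takes a coordinate $y_j$ from $b_{i+1}$ to $b_i$. For $i\ge0$, a
move in $[0,\sigma]$ takes it from $b_i$ to $b_{i+1}$.

\emph{Raise.} Let a counter $t$ run from $2^n$ down to $1$, and prescribe
\[
y_j=b_{\min\{t,\,(2^j-t)_+\}},\qquad j=1,\dots,n .
\]
At $t=2^n$ all $y_j$ are zero, and at $t=1$ they all equal $b_1$. Consider the
step from $t\ge2$ to $t-1$, and let $j$ satisfy $2^{j-1}<t\le2^j$. Coordinates
with index below $j$ stay at zero. Those with index above $j$ go from $b_t$ to
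$b_{t-1}$. All these moves are exact. The coordinate $y_j$ goes from
$b_{2^j-t}$ to $b_{2^j-t+1}$, with excess at most $2\sigma^2=\xi s^2/4$ by (b).
The total excess is at most $\xi s^2/2\le\xi q_k$, so the step is admissible.

\emph{Transfer.} Take one step with $d_{y_j}=-b_1/\bar\alpha$ for all $j$ and
$d_u=U/\bar\alpha\le\Gamma$. It leads to $y=0$ and $u=U$. By (c), the
coordinates $y_j$ have total excess at most
\[
E:=\frac{nb_1^2}{2\bar\alpha^2}=\frac{n\xi\sigma b_1}4
=\frac{n\xi^3\bar\alpha^2s^2}{64}.
\]
By (b) and the choice of $n$, the excess of $u$ is at most
$3\Gamma U/(2\bar\alpha)=6s^2/(\xi\bar\alpha)\le E$. The total excess is thus at
most $\xi s^2/4+2E$. By (a),
$\xi q_k\ge\xi s^2/2+\xi n\sigma b_1/2=\xi s^2/2+2E$. So the step is admissible.

\emph{Stall.} While $u\ge U/2$, take $d_u=-u$, $d_v=-u\sgn v$ and $d_w=0$. The
moves of $u$ and $y$ are exact. The total excess is at most
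$s^2/2+(5U)^2/2\le s^2$. By (a), $\xi q_k\ge\xi\Gamma U/4=s^2$, so these steps
are admissible. By Lemma~\ref{lem:stall}(ii), the bound $|v|\le B$ persists and
$u$ falls by at most $2B$ per step. This part therefore lasts at least
\[
\frac U{4B}\ge c\,U^{-\rho}\ge c\,(G/s^2)^\rho
\]
steps, during which $w$ does not change. It is finite by
Lemma~\ref{lem:step}.

\emph{Reset.} Now $0\le u<U/2$. Take one step with $d_u=-u/\bar\alpha$, which
leads to $u=0$. By (c), the total excess is at most
$U^2/(2\bar\alpha^2)+8U^2\le\xi s^2/2$. So the step is admissible.

\medskip\noindent\textbf{The run.}
A cycle has $2^n+1$ steps outside the stall, so it lowers $w$ by at most
$(2^n+1)s$. Perform $J:=\lfloor\eps/((2^n+1)s^2)\rfloor$ cycles, and continue
with exact steps afterwards. Since $s^2=o(\eps)$, we have $J\ge c\,\eps/s^2$.
During these cycles $w\ge2\eps/s\ge s$, as required above, and
$\delta_k\ge sw\ge2\eps$. Hence
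\[
N(\eps,G)\ge c\,\frac\eps{s^2}\Big(\frac G{s^2}\Big)^\rho
\ge c\,G^\rho\eps^{1-2\theta(1+\rho)} .
\]
This completes the proof of Theorem~\ref{thm:main}. \qed

\subsection*{I. Proof of Proposition \ref{prop:single}}
We use \eqref{tdef} and \eqref{T} with $s=1$ and $0<u\le1$. Then
$z=u^\zeta/a$, where $\zeta=\frac12$ for LS1 and $\zeta=1$ for LS2--LS4.

The trial values of $\log t$ lie in a translate of $(\log\beta)\mathbb Z$. As
$h$ ranges over $[1,M]$, this translate moves through a distance $\log M>0$.
Hence there is $c_1\in(0,1)$, depending only on $M$ and $\beta$, such that at
every step some $h\in[1,M]$ gives $|1-t|\ge c_1$ for all trials. We always
choose such an $h$.

By the properties of $T$, there are $t_0\in(0,1)$ and $0<z_1<z_2$ such that, for
all $h$,
\[
\beta T\ge t_0\ \text{ for all }z,\qquad
T\le2-t_0\ \text{ for }z\le z_1,\qquad
\beta T\ge2\ \text{ for }z\ge z_2 .
\]
Put $Z_2:=z_2c_1^{-\nu}$. Let $\bar T\ge2$ be the maximum of $T$ on
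$[0,Z_2]\times[1,M]$, and put $Z_1:=\frac12z_1\bar T^{-\nu}$.

Suppose that $z\in[Z_1,Z_2]$ and that $u$ is below a sufficiently small
constant. Then $a\asymp u^\zeta$, and by \eqref{tdef} the first trial has
$t>\bar T$ and fails. The accepted trial therefore has
$t\in(\beta T,T]\subset[t_0,\bar T]$. Hence $\alpha_k\asymp u^{\zeta\rho}$, and
in particular $\alpha_k\le\frac12$. The next value of $z$ is
\[
z'=z\,(1-\alpha_k)^\zeta\,|1-t|^{-\nu}.
\]
If $z\ge z_2$, then $t\ge2$ and $z'\le z$. If $z\le z_2$, then $z'\le Z_2$. If
$z\le z_1$, then $|1-t|\le1-t_0$, and $z'\ge z$ because $\alpha_k$ is small. If
$z\ge z_1$, then $|1-t|\le\bar T$ gives $z'\ge Z_1$. Thus $z'\in[Z_1,Z_2]$.

Start with $u_0$ small and $z=z_1$. By induction, $u_{k+1}=(1-\alpha_k)u_k$ with
$\alpha_k\asymp u_k^{\zeta\rho}$ for all $k$. It follows that
$u_{k+1}^{-\zeta\rho}-u_k^{-\zeta\rho}\asymp1$, so
$u_k\asymp k^{-1/(\zeta\rho)}$. Finally,
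$\phi(v_k)\asymp u_k^{\zeta(2+\rho)}\le u_k$, and therefore
$\delta_k\asymp u_k$. \qed

\subsection*{J. Proof of Corollary \ref{cor:repair}}
In case (ii) of Appendix~F, exactness was used only to pass from $\|d_k^*\|$ to
$\|d_k\|$ in the second event of \eqref{alt}. The inequality
$\|d_k\|\ge\kappa\|d_k^*\|$ serves the same purpose. This proves the first
claim.

The proximal gradient map of $Q_k$ with stepsize $1/M$ fixes $d_k^*$. Its
Lipschitz constant is at most $\|I-H_k/M\|\le1-1/M$. After one or more steps
from $0$, we thus have $\|d_k-d_k^*\|\le(1-1/M)\|d_k^*\|$, and so
$\|d_k\|\ge\|d_k^*\|/M$.

The first step minimizes the majorant
$\widetilde Q(d):=Q_k(d)+\frac12(M\|d\|^2-\|d\|_k^2)$ of $Q_k$, and later steps
do not increase $Q_k$. By convexity of $g$ and A3,
\[
Q_k(d_k)\le\widetilde Q(d_k^*/M)\le Q_k(d_k^*)/M .
\]
This is \eqref{inexact} with $\eta=1/M$. \qed

\end{document}
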